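# LEAP-SynC: Precision and the Parallel Complexity of Clustering by Synchronization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering by synchronization (SynC) lets each of $n$ points in $[0,1]^d$ move repeatedly toward its neighbors within a radius $\varepsilon$, and groups the points that end at the same place. A single iteration parallelizes well. However, the iterations are executed one after another, and $\Omega(n)$ of them can be needed even for fixed $d$ and $\varepsilon$. We ask whether the final clustering can be found without going through them.

The answer depends on precision. Allow a relative error $\rho$ in each distance test and each sine evaluation. For fixed $d$, $\varepsilon$ and $\rho>0$, our algorithm LEAP-SynC returns the limit clustering of one such run with $O(n)$ work and $O(\log n)$ depth, however long that run takes. The hidden constants are large. In contrast, the problem is P-hard for $\rho=0$, and even for $\rho=n^{-\gamma}$ with any fixed $\gamma>0$. This holds in the plane, for every fixed rational $\varepsilon\le 1/2$, on datasets that consist of three tiny groups of points. It persists if fewer than $n/18$ points may be misplaced. Both results also hold for the Hegselmann–Krause model (flat-kernel blurring mean shift), whose exact planar clustering problem is therefore P-complete.

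## 1 INTRODUCTION

A clustering method divides a dataset into groups of related objects. Clustering by synchronization (SynC) [3] obtains the groups from a dynamical process. Every point is attracted by the points within distance $\varepsilon$, and points with a common limit form a cluster. A direct implementation takes $O(Tn^2d)$ time for $T$ iterations on $n$ points in $d$ dimensions.

Jørgensen and Assent [17] set the goal of computing this clustering both exactly and in parallel. Their algorithm, EGG-SynC, speeds up each iteration with grid summaries on a GPU. They also show that stopping early can give the wrong answer, because a few points may slowly pull two large groups together. For example, place two groups of $r$ coincident points at distance $3\varepsilon/2$, and one point halfway between them. Each group moves less than $\varepsilon/r$ per iteration, so the groups merge only after more than $r/4$ iterations. The effect also appears in real data. On one dataset, EGG-SynC runs for 343 iterations where the usual stopping rule ends after 7 [17].

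Extra processors within an iteration do not shorten this chain of iterations. We study whether any algorithm can avoid it. We measure an algorithm by its *work*, the total number of operations, and its *depth*, the number of parallel steps. A *$\rho$-run* is an infinite run of SynC in which distance tests and sine values may have relative error $\rho$.

**Our contributions.** We provide:

- An algorithm, LEAP-SynC, that outputs the limit clustering of a $\rho$-run of any dataset with $O(n)$ work and $O(\log n)$ depth, for fixed $d$, $\varepsilon$ and $\rho>0$ (Theorem 4.6). It clusters the cells of a grid using only the number of points in each cell.
- A variant with exact sines, in which only the distance test is relaxed. It has polynomial work and polylogarithmic depth for the same fixed parameters (Proposition 4.7).
- A proof that exact SynC is P-hard in the plane for every fixed rational $\varepsilon\le1/2$. Hardness persists for $\rho=n^{-\gamma}$ with any fixed $\gamma>0$, and when fewer than $n/18$ points may be misplaced (Theorem 5.5 and Corollary 5.6).
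- The same linear-work algorithm for the Hegselmann–Krause model, and P-completeness of its exact planar version.

Thus, unless $\mathrm P=\mathrm{NC}$, no index, summary or stopping rule gives exact SynC polylogarithmic depth with polynomial work. Any constant tolerance does, at fixed radius and dimension. The algorithmic bounds are asymptotic, and we make no claim about practical speed.

## 2 RELATED WORK

FSynC [8] accelerates the neighborhood queries of SynC with spatial indexes. LSSPC [23] runs SynC on a reduced dataset, and PSynC [7] runs it on parts of the data in parallel. EGG-SynC [17] stores sums of sines and cosines per grid cell, so that a cell inside a neighborhood is processed at once. All of these methods perform their iterations in sequence. We take the goal of computing the limit clustering, and the idea of summarizing cells, from EGG-SynC.

Replacing the sine by the identity gives the Hegselmann–Krause (HK) model [15], which is blurring mean shift with a flat kernel [9]. It stops after polynomially many iterations [2], and in fact after $O(n^4)$ in every dimension [20]. Ye and Goel [22] recently proved an $\Omega(n^3)$ lower bound on an unbounded line. These results count iterations and do not say whether iterations can be skipped. Averaging systems can simulate general computation when their communication rule is designed for that purpose [6]. We know of no earlier P-hardness result for the fixed Euclidean rule of HK or SynC. Our reduction uses points that protrude slightly from a heavy group, a device from the lower bounds in [21, 22].

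Tolerances have changed the complexity of other clustering methods. Gan and Tao [11] relax the radius of DBSCAN and obtain linear expected time in fixed dimension. Our treatment of the radius follows theirs. Dhulipala et al. [10] show that average-linkage clustering on graphs is P-complete, while an approximate version has near-linear work and polylogarithmic depth. Bateni et al. [1] give such algorithms for centroid and Ward linkage in low dimensions, and prove CC-hardness of centroid linkage in dimension $n$. Agglomerative methods make at most $n-1$ irreversible merges. In SynC, neighbor relations can both appear and disappear, so we need different techniques. Our algorithm and our hardness result apply in the same dimension and at the same radius.

Two further ideas come from elsewhere. Tabulating the effect of $2^j$ steps recalls Gosper's method for cellular automata [14]. Rounding the states of a stable switched system to a lattice is used in control theory [12].

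## 3 CLUSTERING BY SYNCHRONIZATION

A dataset $D$ is a list of $n$ points $x_1,\dots,x_n\in[0,1]^d$, with repetitions allowed. The radius satisfies $0<\varepsilon\le1$, and $|\cdot|$ is the Euclidean norm. The coupling $\sigma$ is the sine for SynC and the identity for HK. It acts on vectors coordinate by coordinate.

**Definition 3.1 ($\rho$-run).** Let $0\le\rho\le1/4$. A $\rho$-run of $D$ is an infinite sequence $x^0=D,x^1,\dots$ with

$$x^{t+1}_{ik}=x^t_{ik}+\frac1{|N^t_i|}\sum_{j\in N_i^t}\eta^t_{ijk}\,\sigma(x^t_{jk}-x^t_{ik}),\qquad \eta^t_{ijk}\in[1-\rho,1],\tag{1}$$

for every point $i$ and coordinate $k$. Here $N^t_i\ni i$ is the neighborhood of $i$ in an undirected graph $G^t$. This graph contains every pair at distance at most $\varepsilon$ and no pair at distance greater than $(1+\rho)\varepsilon$.

The unique $0$-run is the *exact* run. It is also a $\rho$-run for every $\rho$.

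Let $\hat\sigma(z)=\sigma(z)/z$, with $\hat\sigma(0)=1$. On $[-1,1]$ we have $0.84\le\hat\sigma\le1$ and $|\hat\sigma'|\le1/3$. Hence Equation 1 multiplies each coordinate by a stochastic matrix with positive diagonal, whose positive entries are at least $1/(2n)$. Bounds of the following kind are known for such products [5, 16].

**Lemma 3.2 (Finite total length).** *Let $y^0\in[0,1]^K$ and $y^{t+1}=P^ty^t$. Suppose that each matrix $P^t$ is stochastic, has a positive diagonal and a symmetric zero pattern, and has no positive entry below $a$. Let $\Delta^t=\max\{|y^t_g-y^t_h|:P^t_{gh}>0\}$. Then*
$$\sum_t\Delta^t\le(2/a)(4K/a)^K.$$
*The proof is in Appendix A.*

It follows that in every $\rho$-run the points converge and the edge lengths tend to zero. Eventually, two points are neighbors exactly when they have the same limit.

**Definition 3.3 (Clustering).** The clustering of a run is the partition of its points by their limits.

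For the exact run of SynC, this agrees with [17, Definition 4.1]. We recognize a final clustering by the following test.

**Lemma 3.4 (Separated boxes).** *Suppose that the points are divided into classes contained in axis-parallel boxes of diameter at most $\varepsilon$, at mutual distances greater than $(1+\rho)\varepsilon$. Then every $\rho$-run from these positions has the classes as its clustering.*

*Proof.* The graph is the disjoint union of the cliques on the classes. Each new coordinate is a convex combination of coordinates from the same class. So no point leaves its box, and the graph never changes. □

We do not rely on the criterion of [17, Definition 4.2], which can accept too early when $d\ge3$. Up to translation, take the points $(\pm\varepsilon/4,0,0)$ and $(0,\pm\varepsilon/4,0.99\varepsilon)$, with $\varepsilon\le1/2$. Points of different pairs are more than $1.05\varepsilon$ apart. The criterion inspects a radius below $1.04\varepsilon$, so it reports two clusters. One iteration brings each point within $0.003\varepsilon$ of the midpoint of its pair, and Lemma 3.4 then gives one cluster.

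Our machine model is a PRAM with $\Theta(\log n)$-bit words, where an input coordinate occupies $O(1)$ words. NC denotes polynomial work and polylogarithmic depth. Hardness refers to logarithmic-space reductions.

## 4 LEAP-SYNC

Throughout this section, $\rho>0$. We use the tolerance to give all points of a grid cell the same neighbors forever, and to make each iteration a linear map. We then tabulate products of $2^j$ such maps, for increasing $j$.

### 4.1 Iterations on the grid

Let $\tau=1/\lceil40d/(\rho\varepsilon)\rceil$, and round every coordinate down to a multiple of $\tau$. Points with the same rounded position form a *cell*, and they keep this membership as they move. There are $K\le K_0=(1+1/\tau)^d$ nonempty cells. Cell $g$ has $w_g$ points and rounded position $y^0_g$.

A *configuration* $z$ assigns a position $z_g\in[0,1]^d$ to each cell. We write $\|\cdot\|$ for the maximum norm. Given $z$, write $g\sim h$ if $|z_g-z_h|\le(1+\rho/2)\varepsilon$, and put $\nu_g=\sum_{h\sim g}w_h$. For SynC, compute numbers $s_{ghk}$ with

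$$1-\tfrac35\rho\ \le\ s_{ghk}/\hat\sigma(z_{hk}-z_{gk})\ \le\ 1-\tfrac25\rho .$$

For HK, take $s_{ghk}=1$. The *$z$-step* moves a point $i$ of cell $g$ by

$$x_{ik}\ \leftarrow\ x_{ik}+\frac1{\nu_g}\sum_{h\sim g}\ \sum_{j\in h}s_{ghk}(x_{jk}-x_{ik}).\tag{2}$$

If the points of each cell coincide, they still coincide afterwards. The step therefore induces a linear map $P(z)$ on configurations, consisting of $d$ stochastic $K\times K$ matrices. Neither the $z$-step nor $P(z)$ increases distances in the maximum norm.

**Definition 4.1 (Schedule).** A schedule is a sequence of configurations $z^0,\dots,z^{r-1}$. It is *$e$-accurate for $y$* if $\|P(z^{t-1})\cdots P(z^0)y-z^t\|\le e$ for all $0\le t<r$.

**Lemma 4.2 (Schedules give runs).** *If a schedule is $\tau$-accurate for $y^0$, then its steps, applied to $D$, are the first iterations of a $\rho$-run. For $t<r$, each point $i$ of cell $g$ satisfies $\|x_i^t-z_g^t\|\le2\tau$. The proof is in Appendix B.*

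### 4.2 Termination criterion

**Definition 4.3 (Settled configuration).** A configuration $z$ is settled if $\|z_g-z_h\|\le3\tau$ whenever $g\sim h$.

**Lemma 4.4 (Termination).** *Consider a schedule that is $\tau$-accurate for $y^0$.*

*(a) If its last member is settled, then the relation $\sim$ of that member is an equivalence relation, and its classes give the clustering of a $\rho$-run of $D$.*

*(b) At most $T^*=(4nd/\tau)(8nK)^K$ of its members are unsettled.*

*The proof is in Appendix C.*

### 4.3 Doubling the number of iterations

Let $J=\lceil\log_2(T^*+1)\rceil$ and $\delta=\tau/(2J)$. Let $\Gamma$ be the set of configurations whose entries are multiples of $\delta$. It contains $y^0$, and for fixed parameters it has only polylogarithmically many elements.

Rounding the positions to $\Gamma$ after each iteration would erase slow movements, such as those in the example of Section 1. Instead, we round only to *select* the next block of iterations. The block itself is stored as a linear map, which retains the slow movements. Algorithm 1 builds a table whose entry $E_j[z]$ is either such a map or a marker naming a settled configuration.

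**Algorithm 1** LEAP-SynC($D,\varepsilon,\rho$)

```
 1: compute the cells, their sizes w, and the configuration y0
 2: for z in Γ, in parallel:
 3:     E_0[z] = STOP(z) if z is settled, and P(z) otherwise
 4: for j = 0, ..., J-1:
 5:     for z in Γ, in parallel:
 6:         if E_j[z] is a STOP marker: E_{j+1}[z] = E_j[z]
 7:         else:
 8:             z' = element of Γ nearest to E_j[z] z
 9:             if E_j[z'] is a STOP marker: E_{j+1}[z] = E_j[z']
10:             else: E_{j+1}[z] = E_j[z'] E_j[z]
11: let E_J[y0] = STOP(z*)
12: label every point by the class of its cell in z*
```

The selection error grows with the number of doublings, and not with the number of iterations.

**Lemma 4.5 (Table entries).** *Store matrix entries with $O(J+\log(K/\delta))$ bits. For every $j\le J$ and $z\in\Gamma$, there is a schedule that is $2j\delta$-accurate for $z$ and has the following property. If $E_j[z]=\mathrm{STOP}(z^*)$, the schedule ends with the settled configuration $z^*$. Otherwise it consists of $2^j$ unsettled configurations. The proof is in Appendix D.*

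### 4.4 The full algorithm

**Theorem 4.6 (Linear work and logarithmic depth).** *Fix $d$ and rational numbers $\varepsilon\in(0,1]$ and $\rho\in(0,1/4]$. For both SynC and HK, and for every dataset $D$, LEAP-SynC outputs the clustering of a $\rho$-run of $D$ with $O(n)$ work and $O(\log n)$ depth. For HK, all factors $\eta$ of this run equal $1$.*

*Proof.* Apply Lemma 4.5 with $j=J$ and $z=y^0$. The resulting schedule is $\tau$-accurate for $y^0$. By Lemma 4.4(b), it cannot have $2^J>T^*$ unsettled members. Hence $E_J[y^0]$ is a STOP marker, and Lemma 4.4(a) shows that the output is correct.

Lines 1 and 12 need $K_0$ parallel sums and one lookup per point. This takes $O(n)$ work and $O(\log n)$ depth. We have $J=O(\log n)$, so a table entry occupies $O(1)$ words and is computed with $O(1)$ operations. Each of the $J+1$ levels has $(2J/\tau+1)^{dK}$ entries, which are computed in parallel. The table therefore takes polylogarithmic work and $O(\log n)$ depth. □

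With the parameters shown, the table takes $(K_0\log n)^{O(dK_0)}$ work and $K_0^{O(1)}\log n$ depth. The guarantee bounds the error in each operation of the run. It does not bound the difference from the exact clustering, although the output is exact whenever all $\rho$-runs of $D$ agree.

We use the tolerance in the sines to obtain linear work. Low depth does not require it.

**Proposition 4.7 (Exact sines).** *For fixed parameters as in Theorem 4.6, the clustering of a $\rho$-run of SynC in which all factors $\eta$ equal $1$ can be computed in NC. The proof is in Appendix E.*

## 5 HARDNESS OF EXACT CLUSTERING

At a fixed radius, the unit square has room for only a constant number of mutually non-adjacent points. A reduction therefore cannot give each gate of a circuit its own region. We place the entire circuit inside three tiny groups.

In each iteration, a point of a large tight group returns to the group's centroid, and is displaced in proportion to its number of neighbors in other groups. If the groups are almost exactly $\varepsilon$ apart, this displacement decides which neighbors it has next. The neighbor counts can thus serve as memory. We first describe their behavior as a game, then as a rule on graphs, and finally as a dataset.

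### 5.1 A token game

**Definition 5.1 (Token game).** There are two *sides* $k\in\{1,2\}$, each with levels $0,\dots,m$. Every token has a position $(\ell_1,\ell_2)$, consisting of one level on each side. For $\ell<m$, the *door* $(k,\ell)$ leads from level $\ell$ to level $\ell+1$ on side $k$. It has a *lock* $\lambda_k(\ell)\in\{2,\dots,m+1\}$.

A door is *open* once some token has passed it. A token with $\ell_k=\ell$ may pass door $(k,\ell)$ if the door is open, or if its other level satisfies $\ell_{3-k}\ge\lambda_k(\ell)$. A door with lock $m+1$ never opens and is called *barred*. A play is *maximal* if it continues until no move is possible.

We require that doors $(1,1)$ and $(2,1)$ are barred and that $\lambda_1(0)=\lambda_2(0)=4$. The tokens are:

- the *bulk*, starting at $(0,0)$;
- one *filler* at each position $(\ell,1)$ or $(1,\ell)$ with $1\le\ell\le m$;
- $q$ *wires*. On each side, exactly one wire starts on level $0$ and none starts on level $1$.

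**Lemma 5.2 (Games evaluate circuits).** *From a Boolean circuit with given inputs, one can compute in logarithmic space a game with the following property. In every maximal play, exactly one of the doors $(1,0)$ and $(2,0)$ opens, and it is $(1,0)$ if and only if the circuit outputs true. The proof is in Appendix F.*

### 5.2 From tokens to neighborhoods

For a given game, set

$$p=3m+1,\qquad L=100qp,\qquad B=20mL,\qquad M=B^5,$$

$$W_0=0,\qquad W_\ell=(2m+\ell)L\quad(1\le\ell\le m),\qquad \Theta=W_m+L-\tfrac12,$$

$$\theta_k(\ell)=W_\ell+2m+\lambda_k(\ell)-\tfrac12\quad(0\le\ell<m),\qquad\theta_k(m)=\Theta .$$

Every wire gets weight $p$. We choose the filler weights so that, for both $k$ and all $1\le\ell\le m$,

$$\text{the total weight starting on level }\ell\text{ of side }k\text{ is }\ \theta_k(\ell)-\theta_k(\ell-1).\tag{3}$$

A token of weight $u$ is represented by $4u$ points. The bulk gets the weight that brings the total to $M$ points. These points form the group $A$.

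For each side $k$, there is a group $C_k$ of $4M$ points. It contains a *wall* of $W_{\ell+1}-W_\ell$ points for each door $(k,\ell)$. The remaining points form its *core*.

A state of the game defines a bipartite graph $H$ between $A$ and $C_1\cup C_2$. The points of a token at $(\ell_1,\ell_2)$ are joined to the walls $(k,\ell)$ with $\ell<\ell_k$. Such a point $a$ has $\deg_k(a)=W_{\ell_k}$ neighbors in $C_k$. The *successor* of $H$ joins $a\in A$ and $w\in C_k$ exactly when

$$\deg_k(a)+\frac{\deg_{3-k}(a)}L+\frac{\deg(w)}4>\Theta ,\tag{4}$$

with degrees taken in $H$. This resembles the degree-sum closure of Bondy and Chvátal [4], of which Khuller [18] proved a variant P-complete. Here, however, existing edges must also satisfy the rule, so we cannot start from an arbitrary wiring graph.

**Lemma 5.3 (Neighborhoods play the game).** *Equation 3 has a solution in integers at least $p$, for which at most $B$ points of $A$ lie outside the bulk. If $H$ is the graph of a reachable state, then its successor is the graph of a state obtained from it by legal moves. At least one move is made if any is possible. The two sides of Inequality 4 always differ by at least $1/2$. The proof is in Appendix G.*

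### 5.3 From neighborhoods to points

Fix a rational $\varepsilon\le1/2$. We place $C_1$ and $C_2$ in two almost perpendicular directions from $A$. For $0\le\beta\le\varepsilon/100$, let

$$\alpha=\sqrt{\varepsilon^2-\beta^2},\qquad v_1=(\alpha,\beta),\qquad v_2=(\beta,\alpha),\qquad u_k=v_k/\varepsilon,\qquad f_k=\sigma(v_k).$$

Then $\kappa=\langle f_1,u_1\rangle=\langle f_2,u_2\rangle$ lies in $[0.95\varepsilon,\varepsilon]$, and $\langle f_1,u_2\rangle=\langle f_2,u_1\rangle$. The quantity $\langle f_1,u_2\rangle-\kappa/L$ is a Lipschitz function of $\beta$. It is negative at $0$ and positive at $\varepsilon/100$. We can therefore choose a number $\beta$ with $O(\log M)$ bits such that

$$|\langle f_1,u_2\rangle-\kappa/L|\le1/M.\tag{5}$$

The *anchor* of $A$ is $o=(\tfrac14,\tfrac14)$, and the anchor of $C_k$ is $o_k=o+(\varepsilon+\kappa\Theta/M)u_k$. A graph $H$ assigns positions to $a\in A$ and $w\in C_k$ by

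$$X_H(a)=o+\frac{\deg_1(a)f_1+\deg_2(a)f_2}M,\qquad X_H(w)=o_k-\frac{\deg(w)f_k}{4M}.\tag{6}$$

To first order, $X_H(a)$ and $X_H(w)$ are within distance $\varepsilon$ exactly when Inequality 4 holds. The run thus plays the game until the bulk passes a door $(k,0)$. The wall of that door then jumps into the gap between $A$ and $C_k$ and pulls the two groups together.

**Lemma 5.4 (Points follow the game).** *Consider a game from Lemma 5.2 in which door $(k,0)$ opens, and let $H_0$ be the graph of its starting state. Suppose that $B$ exceeds a constant depending only on $\varepsilon$. Take $R\ge1$ copies of each point, each within $2M^{-2}$ of its position under $X_{H_0}$. Then every $\rho$-run with $\rho\le M^{-2}$ has the clustering $\{A\cup C_k,\ C_{3-k}\}$. The proof is in Appendix H.*

### 5.4 The full reduction

**Theorem 5.5 (Three groups evaluate any circuit).** *Fix a rational $\varepsilon\in(0,1/2]$, a number $\gamma>0$, and either SynC or HK. From a Boolean circuit with given inputs, one can compute in logarithmic space a dataset $D=A\cup C_1\cup C_2$ in $[0,1]^2$. Its parts have $n/9$, $4n/9$ and $4n/9$ points, and each has diameter $n^{-\Omega(1)}$. For $0\le\rho\le n^{-\gamma}$, every $\rho$-run of $D$ has the clustering*

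$$\{A\cup C_1,\ C_2\}\ \text{ if the circuit outputs true},\qquad\{A\cup C_2,\ C_1\}\ \text{ otherwise}.$$

*This remains true if every point is first moved by at most $n^{-\gamma}$.*

*Proof.* Pad the circuit with unused gates so that $B$ is large enough, and build the game of Lemma 5.2. The integers of Section 5.2 are polynomially bounded in the size of the circuit, and are obtained by counting and arithmetic. A value of $\beta$ satisfying Equation 5 is found by trying all candidates, using Taylor approximations with $O(\log M)$ bits. All of this takes logarithmic space.

Round the positions $X_{H_0}$ to within $M^{-2}$, and output $R=M^{\lceil2/\gamma\rceil}$ copies of each point. Then $n=9MR$ is polynomial in the size of the circuit, and $n^{-\gamma}\le M^{-2}$. Each group has diameter $O(B/M)$. Lemma 5.4 gives the clustering. □

The circuit value problem is P-complete [19], which has the following consequences.

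**Corollary 5.6.** *Fix $d\ge2$ and a rational $\varepsilon\in(0,1/2]$.*

*(a) Deciding whether two given points share a cluster in the exact run is P-hard for SynC. For HK with rational input, it is P-complete.*

*(b) Fix $\gamma>0$. Unless $\mathrm P=\mathrm{NC}$, no NC algorithm always outputs a partition that can be turned into the clustering of some $n^{-\gamma}$-run by reassigning fewer than $n/18$ points.*

*Proof.* For $d>2$, append zero coordinates. For hardness in (a), choose one point of $A$ and one of $C_1$. The exact HK run is constant after $O(n^4)$ iterations [20], and each iteration multiplies a common denominator of the coordinates by at most $n!$. It can thus be computed in polynomial time.

For (b), fewer than half of the points of each group are misplaced. Comparing the majority labels of $A$ and $C_1$ therefore reveals the output of the circuit. □

## 6 CONCLUSION

For a fixed dimension $d\ge2$ and a fixed rational radius $\varepsilon\le1/2$, the parallel complexity of clustering by synchronization depends on the precision demanded. With any constant tolerance, a limit clustering can be computed with linear work and logarithmic depth. With exact or polynomially accurate iterations, the problem is P-hard, already for three tiny groups of points. Slow merges of large groups can therefore be skipped, while the fine structure of neighborhoods near distance $\varepsilon$ can carry out an arbitrary computation.

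We leave open the parallel complexity of the exact problem on the line. We also do not know whether the work of LEAP-SynC can be made polynomial in the number of grid cells while keeping its depth.

## A PROOF OF LEMMA 3.2

We adapt the weighted sum of sorted values used in [16]. Consider one step $y'=Py$, with the indices ordered so that $y_1\le\dots\le y_K$. Call $l<K$ *crossed* if $P_{gh}>0$ for some $g\le l<h$. Put $c_l=y_{l+1}-y_l$ if $l$ is crossed, and $c_l=0$ otherwise. Then $\Delta\le\sum_lc_l$.

Let $S_r(y)$ be the sum of the $r$ smallest entries of $y$. For any set $I$ of $r<K$ indices,

$$\sum_{g\in I}y'_g-S_r(y)=\sum_{l<K}(y_{l+1}-y_l)\Big(\sum_{g\in I}\sum_{h>l}P_{gh}-\max(r-l,0)\Big).$$

If $l$ is not crossed, the double sum counts the elements of $I$ above $l$, so the bracket is nonnegative. If $l$ is crossed, the bracket is at least $-K$ for $l<r$, and is nonnegative for $l>r$. For a crossed $l=r$, it is at least $a$. Indeed, either $I=\{1,\dots,r\}$ and a crossing entry contributes, or $I$ contains some $g>r$ and $P_{gg}$ contributes. Hence

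$$S_r(y')-S_r(y)\ge ac_r-K\sum_{l<r}c_l .$$

Let $b=a/(4K)$ and $\Psi=\sum_{r<K}b^rS_r$, so that $0\le\Psi\le1$. Then

$$\Psi(y')-\Psi(y)\ge\sum_lc_lb^l\Big(a-\frac{Kb}{1-b}\Big)\ge\frac a2\,b^K\Delta .$$

Summing over the steps proves the lemma. □

## B PROOF OF LEMMA 4.2

Let $y^{t+1}=P(z^t)y^t$. The original and rounded datasets start within $\tau$ of each other and undergo the same non-expanding maps. Thus $\|x_i^t-y_g^t\|\le\tau$, and so $\|x^t_i-z^t_g\|\le2\tau$.

For $i\in g$ and $j\in h$, the vectors $x_j^t-x_i^t$ and $z_h^t-z_g^t$ differ by at most $4\tau$ in each coordinate. Their lengths differ by at most $4\tau\sqrt d\le\rho\varepsilon/10$. The graph defined by $\sim$ is therefore allowed by Definition 3.1.

Equation 2 is Equation 1 with $\eta_{ijk}=s_{ghk}/\hat\sigma(x_{jk}-x_{ik})$. For HK, this factor is $1$. For SynC, the ratio $\hat\sigma(z_{hk}-z_{gk})/\hat\sigma(x_{jk}-x_{ik})$ differs from $1$ by at most $(4\tau/3)/0.84\le\rho/25$. Hence

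$$1-\rho\le\big(1-\tfrac35\rho\big)\big(1-\tfrac{\rho}{25}\big)\le\eta_{ijk}\le\big(1-\tfrac25\rho\big)\big(1+\tfrac{\rho}{25}\big)\le1.\qquad\square$$

## C PROOF OF LEMMA 4.4

(a) Let $z=z^{r-1}$ be settled. If $g\sim h\sim l$, then $|z_g-z_l|\le6\tau\sqrt d\le\varepsilon$. So $\sim$ is transitive.

Choose a cell $g$ in each class. By Lemma 4.2, at time $r-1$ all points of the class lie in the cube of half-width $5\tau$ around $z_g$. This cube has radius at most $\rho\varepsilon/8$. The centers of different cubes are more than $(1+\rho/2)\varepsilon$ apart, so the cubes are more than $\varepsilon$ apart. Continue the run from time $r-1$ with exact iterations. Lemma 3.4, applied with tolerance $0$, gives the stated clustering.

(b) Let $y^{t+1}=P(z^t)y^t$. If $z^t$ is unsettled, then two related cells differ by more than $\tau$ in some coordinate of $y^t$. Each of the $d$ coordinates satisfies Lemma 3.2 with $a=1/(2n)$. Hence there are at most $d\cdot4n(8nK)^K/\tau$ such times. □

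## D PROOF OF LEMMA 4.5

Define the schedules along with the table. The schedule of $E_0[z]$ is $(z)$. In line 6, the schedule is kept. In lines 9 and 10, the schedule of $E_j[z']$ is appended to that of $E_j[z]$. The claims about length and settled members follow by induction. Up to rounding, an entry that is not a marker is the product of the maps of its schedule.

Store each computed matrix with a rounding error of at most $\xi=4^{-J}\delta$ in the operator norm. The exact products are stochastic. The accumulated errors therefore satisfy $e_0\le\xi$ and $e_{j+1}\le2e_j+e_j^2+\xi$, which gives $e_j\le4^j\xi\le\delta$.

Accuracy holds for $j=0$. For the induction step, let $y$ be the exact image of $z$ under the schedule of $E_j[z]$. Line 8 gives $\|y-z'\|\le2\delta$. The appended schedule is $2j\delta$-accurate for $z'$, and its maps do not increase distances. It is therefore $2(j+1)\delta$-accurate for $y$. Hence the concatenation is $2(j+1)\delta$-accurate for $z$. □

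## E PROOF OF PROPOSITION 4.7

Let $\Phi_G$ be the update of Equation 1 with graph $G$ and all factors equal to $1$. Its Jacobian in each coordinate is stochastic on the unit cube, so $\Phi_G$ does not increase distances in the maximum norm.

We use only graphs defined by the relation $\sim$ of a configuration. Two points of a cell then have the same neighbors. In each coordinate, they are moved by the same function $u\mapsto u+\operatorname{avg}_j\sin(x_{jk}-u)$, whose derivative lies in $[0,1/2]$. So the extent of a cell, initially at most $\tau$, is at least halved in each iteration.

Put $\xi=\tau/(T^*+3)$. Simulate $\lceil\log_2(\tau/\xi)\rceil=O(\log n)$ iterations on all points, with total rounding error at most $\xi$. In each of them, let $z_g$ be the computed position of one point of cell $g$. Every point is within $2\tau$ of its $z_g$, so the graphs are allowed, as in Appendix B. Round the resulting configuration to multiples of $\xi$, call it $z^0$, and restart the clock. Every point is now within $3\xi\le\tau$ of its $z^0_g$.

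Let $G^t$ be the graph of $z^t$. Obtain $z^{t+1}$ by applying $\Phi_{G^t}$ to $z^t$, with multiplicities $w_g$, and rounding to multiples of $\xi$ with error at most $\xi$. Let $y^t$ be the unrounded orbit of $z^0$ under the same graphs. For $t\le T^*$ we have $\|y^t-z^t\|\le t\xi\le\tau$, and every data point is within $\tau$ of its $y^t_g$.

The graphs are again allowed. Moreover, $y^t$ evolves by $K\times K$ stochastic matrices satisfying Lemma 3.2 with $a=1/(2n)$. Both arguments of Appendix C thus apply. One of $z^0,\dots,z^{T^*}$ is settled, and it gives the clustering. The map $z^t\mapsto z^{t+1}$ acts on a set of size $n^{O(1)}$. We tabulate it and find the first settled configuration by pointer jumping. □

## F PROOF OF LEMMA 5.2

**The circuit.** We assume that the gates are listed in topological order and have at most two inputs. Following Goldschlager [13], use De Morgan's laws to compute both the value and the negation of every gate. This gives a circuit of constants and binary AND and OR nodes, in which one node computes the output and another its negation.

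Put these nodes on side 1, and subdivide each connection by a COPY node on side 2. Append a COPY node $y_1$ on side 2 to the output. Append a path of two COPY nodes to the negated output, the first on side 2 and the second, $y_2$, on side 1. Every connection now joins opposite sides, and exactly one of $y_1,y_2$ is true.

Give $y_1$ and $y_2$ the *base* $2$. Give the other nodes distinct bases $5,8,11,\dots$ so that $b(u)>b(v)$ for every connection $u\to v$. Let $m$ be the largest base plus $2$. Node $v$ owns the *block* of levels $b(v),b(v)+1,b(v)+2$ on its side.

**The tokens.** Each connection $u\to v$ becomes a wire. It starts in the block of $u$ on one side and in the block of $v$ on the other. In addition, $y_k$ has one outgoing wire, which starts on level $0$ of side $k$. Of two wires entering a node, the one whose source has the larger base is *strong*, and the other is *weak*. The starting levels in a block with base $b$ are as follows.

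| Node | Incoming wires | Outgoing wires |
|---|---|---|
| true | none | $b+2$ |
| false | none | $b$ |
| COPY | $b+1$ | $b+1$ |
| AND | weak on $b$, strong on $b+1$ | $b$ |
| OR | strong on $b$, weak on $b+1$ | $b+1$ |

In the block of $v$, the door leading up from the starting level of a wire $u\to v$ gets the lock $b(u)+2$. The doors $(k,0)$ get the lock $4=b(y_k)+2$. All other doors are barred. In particular, no token enters or leaves a block, and no token leaves level $1$.

**Correctness.** We prove, in topological order, that in a maximal play the outgoing wires of $v$ reach level $b(v)+2$ if and only if $v$ is true. This is immediate for constants.

Consider another node $v$, with base $b$. A filler in its block has other level $1$, and an outgoing wire has other level below $b$. Neither can meet a lock in the block. By induction, a wire from $u$ eventually meets its own lock $b(u)+2$ exactly when $u$ is true. A weak wire never meets the lock of the strong wire. A strong wire always meets the lock of the weak wire. By maximality, every token that reaches an open door passes it.

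- For COPY, the door from $b+1$ opens exactly when the input is true.
- For AND, the door from $b$ opens exactly when the weak input is true. The door from $b+1$ opens exactly when the strong input is true. The outgoing wires must pass both doors.
- For OR, the strong wire reaches $b+1$ exactly when its source is true, and it then meets the lock there. The weak wire meets that lock exactly when its own source is true. The outgoing wires need only this door.

Finally, level $0$ of side $k$ holds only the bulk and the wire leaving $y_k$. The other level of the bulk is at most $1$. So door $(k,0)$ opens exactly when $y_k$ is true. □

## G PROOF OF LEMMA 5.3

We repeatedly use $W_\ell<\theta_k(\ell)<W_\ell+p$ for $\ell<m$.

**Weights.** For $\ell\ge2$, exactly one filler starts on level $\ell$ of side $k$. Equation 3 determines its weight, which is an integer at least $L-p-qp\ge p$. The fillers determined in this way for one side have total weight at most $\Theta-\theta_k(1)\le mL$.

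Give the filler at $(1,1)$ the integer weight that makes the total non-bulk weight equal to $p+\Theta-\theta_1(0)$. We have $\theta_1(0)=\theta_2(0)$, and the non-bulk weight on level $0$ of each side is $p$. Hence Equation 3 also holds for $\ell=1$ on both sides. The weight of this filler is at least

$$\theta_1(1)-\theta_1(0)-mL\ge(m+1)L-p\ge p.$$

The number of non-bulk points is at most $4(p+\Theta)\le B$. The bulk also has weight at least $p$.

**Moves.** For a point of a token at $(\ell_1,\ell_2)$, put $h=W_{\ell_k}+W_{\ell_{3-k}}/L$. Then $W_{\ell_k}\le h\le W_{\ell_k}+3m<\Theta$, so the core of $C_k$ gains no neighbor.

Let $\pi$ be the total weight that has passed door $(k,\ell)$. By Equation 3, a point $w$ of its wall has $\deg(w)/4=\Theta-\theta_k(\ell)+\pi$. Inequality 4 therefore reads $h+\pi>\theta_k(\ell)$. There are three cases.

- If $\ell<\ell_k$, it holds because $h\ge W_{\ell+1}$. So no edge is lost.
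- If $\ell=\ell_k$ and the door is open, it holds because $\pi\ge p$. If the door is closed, it holds exactly when $\ell_{3-k}\ge\lambda_k(\ell)$.
- If $\ell>\ell_k$, then $h<W_\ell$. So it can hold only if the door is open.

The degree of a wall does not increase with $\ell$. The walls satisfying the inequality thus form an initial segment. Hence every token that may move does so, possibly through further open doors, and no other token moves.

The left side of Inequality 4 is an integer, while $\Theta$ is half an odd integer. □

## H PROOF OF LEMMA 5.4

We count points in units of $R$ copies, since only ratios of counts enter Equation 1. All estimates apply to each copy separately. Constants in $O(\cdot)$ depend only on $\varepsilon$. Put $e=B^2/M^2$, so that $Be=1/(B^2M)$. By symmetry, assume that door $(1,0)$ is the one that opens.

**Two estimates.** Let $S$ be a set of at least $M/2$ points, with diameter $O(B/M)$ and centroid $\bar x$. If $i\in S$ has at most $2B$ neighbors outside $S$, its next position is

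$$\bar x+\frac1{|S|}\sum_{j\in N_i\setminus S}\sigma(x_j-x_i)+O(e).\tag{7}$$

Indeed, $S$ is a clique, $\sigma(z)=z+O(|z|^3)$, $\eta=1-O(M^{-2})$, and $|N_i|=|S|(1+O(B/M))$.

For vectors $\xi,\xi'$ of length $O(B/M)$, expanding the norm gives

$$|(o_k+\xi')-(o+\xi)|=\varepsilon+\kappa\Theta/M-\langle\xi-\xi',u_k\rangle+O(e).\tag{8}$$

**Playing the game.** Let $H_{t+1}$ be the successor of $H_t$. By Lemma 5.3, this sequence describes a maximal play. Such a play has at most $2m(q+2m)\le B$ moves. So there is a first index $t_1\le B$ at which the bulk has moved. From then on the bulk stays at $(1,0)$, because doors $(1,1)$ and $(2,0)$ never open.

We claim that for $t<t_1$, every point is within $1/(BM)$ of its position under $X_{H_t}$. This holds at $t=0$, when the three centroids are also within $O(e)$ of their anchors.

Suppose that it holds up to time $t$. Every point is then within $O(B/M)$ of its anchor. So each group is a clique, and there is no edge between $C_1$ and $C_2$. By Equations 5, 6 and 8, the distance between $a\in A$ and $w\in C_k$ is

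$$\varepsilon+\frac\kappa M\Big(\Theta-\deg_k(a)-\frac{\deg_{3-k}(a)}L-\frac{\deg(w)}4\Big)+O\Big(\frac1{BM}\Big),\tag{9}$$

with degrees taken in $H_t$. The bracket has absolute value at least $1/2$, and $\rho\le M^{-2}$. Hence the edges of $G^t$ between different groups are exactly those of $H_{t+1}$.

If $t+1<t_1$, every point has at most $B$ neighbors outside its group. Each corresponding term of Equation 7 is $\pm f_k+O(B/M)$. Therefore

$$x_i^{t+1}=X_{H_{t+1}}(i)+(\text{centroid of its group at time }t)-(\text{its anchor})+O(e).$$

The graph $H_{t+1}$ has at most $B^2$ edges. Averaging over a group thus shows that its centroid moves by $O(e)$, with a constant independent of $t$. After at most $B$ iterations, the total error is $O(Be)$. This is below $1/(BM)$ for large $B$, which proves the claim.

**Time $t_1$.** Let $V$ be the wall of door $(1,0)$. It has $W_1$ points. In $H_{t_1}$, it is joined to the bulk and hence to all of $A$, and no other wall is joined to the bulk. The preceding calculation places every point outside $V$ within $O(Be)$ of its position under $X_{H_{t_1}}$. In particular, the centroid of $A$ is $o+W_1f_1/M+O(Be)$. The centroids of $C_1\setminus V$ and $C_2$ are within $O(Be)$ of their anchors.

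A point of $V$ had $M$ neighbors in $A$ and $4M$ in $C_1$. It is now at $o_1-f_1/5+O(B/M)$, and its neighborhood is exactly $A\cup C_1$. Equation 9 still applies to the pairs that do not involve $V$, so their edges are those of $H_{t_1+1}$.

**Time $t_1+1$.** Apply Equation 7 to the sets $A$, $C_1\setminus V$ and $C_2$. Each point of $A$ moves to

$$o+\frac{W_1f_1+W_1f'+r_1f_1+r_2f_2}M+O(Be),\qquad 0\le r_1,r_2\le W_m,$$

where $f'=\sigma(v_1-f_1/5)$. Since $\sigma$ is increasing and concave on $[0,1/2]$, we have $\frac45f_1\le f'\le f_1$ in both coordinates.

Up to $O(Be)$, each point of $C_1\setminus V$ is at $o_1$ minus a nonnegative vector of length $O(B/M)$. By Equation 8, its distance from any point of $A$ is at most

$$\varepsilon+\frac\kappa M\Big(\Theta-\frac95W_1\Big)+O(Be)<\varepsilon ,$$

because $\frac95(2m+1)L-\Theta\ge L$.

All of $C_2$ is within $O(B/M)$ of $o_2$, and its core is within $O(Be)$. The distance between a core point and any point of $A$ is at least

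$$\varepsilon+\frac\kappa M\Big(\Theta-W_m-\frac{3W_m}L\Big)-O(Be)>(1+\rho)\varepsilon ,$$

because the bracket equals $L-\frac12-9m\ge1$. So each point of $A$ has at most $W_m\le B$ neighbors in $C_2$.

To locate $V$, we use an observation that is valid at both times $t_1$ and $t_1+1$. Consider a point whose position relative to $o$ is within $O(B/M)$ of some $(s,s')\in[0,\alpha]\times[0,\beta]$. Suppose that its neighbors are all of $A\cup C_1$ and at most $B$ further points. Up to $O(B/M)$, its second coordinate stays in $[0,\beta]$, and its first coordinate becomes

$$s-\tfrac15\sigma(s)+\tfrac45\sigma(\alpha-s)\in\Big[\tfrac45\alpha-\tfrac{\alpha}{30},\ \tfrac45\alpha+\tfrac{\alpha}{120}\Big].$$

Here we used $0\le z-\sigma(z)\le\alpha/24$ for $0\le z\le\alpha\le1/2$. The point therefore lands in the box

$$Q_1=o+\varepsilon\,\big([0.76,0.81]\times[-0.02,0.02]\big).$$

Applied at time $t_1$, the observation shows that $V\subset Q_1$ at time $t_1+1$. Its neighborhood is thus still $A\cup C_1$, and $A\cup C_1$ is now a clique.

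**Time $t_1+2$.** Applied at time $t_1+1$, the observation moves all of $A\cup C_1$ into $Q_1$. At that time, a point of $C_2$ is adjacent to all $4M$ points of $C_2$, to at most $M$ points of $A$, and to no point of $C_1$. It moves to $o_2-rf_2+O(B/M)$ for some $0\le r\le1/5$, and so into

$$Q_2=o+\varepsilon\,\big([-0.02,0.02]\times[0.79,1.01]\big).$$

Both boxes have diameter below $\varepsilon$, and their distance is $\varepsilon\sqrt{0.74^2+0.77^2}>1.06\varepsilon$. By Lemma 3.4, the clustering is $\{A\cup C_1,\ C_2\}$. □
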